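\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\title{\bf Peak Estimation of Rational Systems\\ whose Trajectories Reach the Poles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies upper bounds on the peak of a state function when trajectories of a rational system run into its poles. The known convergence guarantee for the sum-of-rational Sum-of-Squares (SOS) hierarchy requires positive denominators and unique trajectories. We prove that the hierarchy converges to the exact peak, with neither assumption, whenever the system has no \emph{polar arc}: an instantaneous motion along the pole set driven by the numerators. Existence of polar arcs is decidable, and generic time-independent rational terms have none, in every dimension and for all positive degrees. The result cannot be extended to all rational systems, because no algorithm produces convergent upper bounds for all of them. It also admits no computable rate, because the limit of the hierarchy can be an uncomputable number. We give a system on which the hierarchy converges while clearing denominators and lifting both return the trivial bound at every degree. Convergence is also proven for logarithmic gases with colliding particles.
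\end{abstract}

\section{Introduction}

Peak estimation asks for the largest value that a function $p$ takes along the trajectories that start in a set $X_0$ and evolve in a set $X\subset\R^n$ during a horizon $[0,T]$. We consider the dynamics
\begin{equation}\label{eq:dyn}
\dot x=f(t,x)=f_0(t,x)+\sum_{\ell=1}^L\frac{N_\ell(t,x)}{D_\ell(t,x)},
\end{equation}
in which $f_0,N_\ell$ are polynomial vector fields and $D_\ell$ are polynomials that may vanish in $X$. Poles describe events such as particle collisions and impasse points of circuits. A trajectory can arrive at a pole in finite time with unbounded speed, and it may then stop, continue, or branch. Whether this happens is usually not known before the analysis is carried out.

\begin{prob}\label{prob:peak}
A \emph{trajectory} is an absolutely continuous curve $x:[0,t^*]\to X$, with $t^*\in[0,T]$ and $x(0)\in X_0$, such that for almost every $t$ all $D_\ell(t,x(t))$ are positive and \eqref{eq:dyn} holds. Find the supremum over trajectories
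\[
P^*=\sup\ p(x(t^*)).
\]
\end{prob}

Denominators keep their signs until a pole is met, so any other sign pattern is treated by negating pairs $(N_\ell,D_\ell)$. Trajectories may touch the poles infinitely often. As a simple case, the solution of $\dot x_1=1/(x_1^2+x_2)$, $\dot x_2=0$ from $(-1,0)$ is $x_1^3=3t-1$. It passes through a pole at $t=1/3$ and is a limit of pole-free solutions.

Linear Programs (LPs) in occupation measures and auxiliary functions are exact for regular dynamics \cite{LV,Vinter}, and their SOS truncations are a standard tool for peak estimation \cite{FG}. Rational dynamics have been treated by clearing denominators \cite{PGV} and by adding lifting variables (see \cite{MS,LC}). Miller and Smith \cite{MS} adapted the sum-of-rational method of \cite{BHL} and obtained a hierarchy whose matrix sizes do not grow with $L$. They prove convergence when all $D_\ell$ are positive on $[0,T]\times X$ and trajectories are unique and do not re-enter $X$. They point out that vanishing denominators may cause a relaxation gap, and they ask for weaker assumptions, such as positivity along trajectories only. The present work allows denominators to vanish on the trajectories themselves.

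Unbounded velocities also occur in impulsive and unbounded optimal control \cite{CAHL,SHKK}, where convergence rests on a bound for the masses of the measures. Finite-time blow-up is treated in \cite{SK} by bisection over a family of LPs. The closest convergence theorem that we know is due to Sehnalov\'a \cite{Seh}. It covers scalar polynomial systems with blow-up and depends on an integrability estimate that is special to one dimension.

This work makes the following contributions:
\begin{itemize}
\item A proof that the LPs and the SOS hierarchy of \cite{MS} are exact for Problem \ref{prob:peak} whenever there is no polar arc, together with a decision procedure for this condition (Theorems \ref{thm:gap} and \ref{thm:sos}, Lemma \ref{lem:descent}).
\item A proof that generic time-independent rational terms have no polar arcs, so that the hierarchy converges for all $f_0,X,X_0,T,p$ at once (Theorem \ref{thm:generic}).
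\item Proofs that no method gives convergent upper bounds for all rational systems, and that convergence without polar arcs can fail to have any computable rate (Theorems \ref{thm:noalg} and \ref{thm:norate}).
\item A separation of the sum-of-rational hierarchy from the cleared and lifted hierarchies at all degrees (Theorem \ref{thm:sep}).
\item A convergence theorem for logarithmic gases, whose numerators vanish at the poles (Theorem \ref{thm:gas}).
\end{itemize}

Section \ref{sec:prelim} collects notation, the LPs, and facts about differential inclusions. Section \ref{sec:lp} computes the value of the LPs in the presence of poles. Section \ref{sec:sos} treats the SOS truncations and their computational limits. Section \ref{sec:ex} analyzes two examples, and Section \ref{sec:conc} concludes. Appendix \ref{app:lyap} constructs auxiliary functions, and Appendix \ref{app:comp} proves the uncomputability results.

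\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $K=[0,T]\times X$ and $z=(t,x)$. The \emph{pole set} is $Z=\{z\in K:\prod_\ell D_\ell(z)=0\}$. The Lie derivative along a field $g$ is $\Lie_gv=\partial_tv+g\cdot\nabla_xv$, and $\inp{v}{\mu}=\int v\,d\mu$. Measures are finite and nonnegative.

The following facts about semialgebraic sets will be used \cite{BCR,BPR}. Such a set has a finite partition into semialgebraic analytic manifolds. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map on such a manifold is analytic on a dense open subset. The dimension of a set is at most that of its projection plus that of its largest fiber, and it is not increased by projection or Zariski closure. Partitions, dimensions and quantifier elimination are computable for data with rational coefficients.

\begin{lem}\label{lem:select}
Let $K$ be compact, and let $U\subseteq K\times\R^m$ be relatively open with a nonempty convex fiber over each point of $K$. Then $U$ contains the graph of a polynomial map $K\to\R^m$.
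\end{lem}
\begin{proof}
Constant selections exist locally, and a partition of unity combines them into a continuous selection. Its graph is compact, so every close enough polynomial approximation also has its graph in $U$.
\end{proof}

\subsection{Sum-of-Rational Programs}

The following two LPs are those of \cite{MS}. They contain no division, so they remain meaningful when $Z\neq\emptyset$.

\begin{prob}\label{prob:meas}
Find $p^*=\sup\inp{p}{\mu_p}$ over probability measures $\mu_0$ on $X_0$ and measures $\mu_p,\mu,\nu_1,\dots,\nu_L$ on $K$ such that $D_\ell\nu_\ell=\mu$ for all $\ell$ and
\[
\inp{v}{\mu_p}=\inp{v(0,\cdot)}{\mu_0}+\inp{\Lie_{f_0}v}{\mu}+\sum_\ell\inp{N_\ell\cdot\nabla_xv}{\nu_\ell}\qquad\forall v\in C^1(\R^{1+n}).
\]
\end{prob}

\begin{prob}\label{prob:func}
Find $d^*=\inf\gamma$ over $\gamma\in\R$, $v\in C^1(\R^{1+n})$ and $q_\ell\in C(K)$ such that
\begin{subequations}\label{eq:func}
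\begin{align}
\gamma-v(0,\cdot)&\ge0&&\text{on }X_0,\\
v-p&\ge0&&\text{on }K,\\
\theta_0:=-\Lie_{f_0}v-\textstyle\sum_\ell q_\ell&\ge0&&\text{on }K,\label{eq:lie}\\
\theta_\ell:=D_\ell q_\ell-N_\ell\cdot\nabla_xv&\ge0&&\text{on }K,\quad \ell=1,\dots,L.\label{eq:rat}
\end{align}
\end{subequations}
\end{prob}

Any two feasible points of these programs satisfy
\begin{equation}\label{eq:weak}
\inp{p}{\mu_p}+\inp{\theta_0}{\mu}+\sum_\ell\inp{\theta_\ell}{\nu_\ell}\le\gamma.
\end{equation}
Where all denominators are positive, $-\Lie_fv=\theta_0+\sum_\ell\theta_\ell/D_\ell\ge0$. Thus $v$ is nonincreasing along every trajectory, and
\begin{equation}\label{eq:sound}
p^*\le d^*,\qquad P^*\le d^*.
\end{equation}
In particular, every certificate bounds the trajectories that continue through poles. This is the reason for including them in Problem \ref{prob:peak}.

\subsection{Differential Inclusions}

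A set-valued map $F$ from a compact set $Y\subset\R^M$ to $\R^M$ is \emph{admissible} if its graph is compact and its values are convex. Empty values are allowed. An \emph{$F$-solution of duration $S\ge0$} is a Lipschitz curve $z:[0,S]\to Y$ with $z'(s)\in F(z(s))$ almost everywhere. The Arzel\`a--Ascoli theorem and the convergence theorem for inclusions \cite{AC} give the following compactness property.
\begin{itemize}
\item[(C)] Suppose that the domains and graphs of admissible maps $F_j$ decrease to those of $F$ (possibly $F_j=F$). Then every sequence of $F_j$-solutions with bounded durations has a subsequence that converges, in duration and uniformly, to an $F$-solution.
\end{itemize}

\begin{lem}\label{lem:lyap}
Let $F$ be admissible on $Y$, and suppose that the durations of its solutions are bounded. Let $Y_0\subseteq Y$ be compact and nonempty, let $p\in C(Y)$, and let $\bar P$ be the maximum of $p$ along solutions starting in $Y_0$. For every $\gamma>\bar P$ there is a polynomial $V$ with
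\[
V<\gamma\text{ on }Y_0,\qquad V>p\text{ on }Y,\qquad \nabla V(z)\cdot\xi<0\quad\forall z\in Y,\ \xi\in F(z).
\]
\end{lem}
\begin{proof}
See Appendix \ref{app:lyap}. The argument is a variant of the converse Lyapunov constructions in \cite{CLS,BS}.
\end{proof}

\section{Linear Programs with Poles}\label{sec:lp}

This section identifies the motions that Problem \ref{prob:meas} permits on the pole set, and then shows that generic systems have no such motions.

\subsection{Assumptions}

The following assumption holds throughout the paper.
\begin{itemize}
\item[A1:] The cost $p$ is a polynomial. The sets $\emptyset\ne X_0\subseteq X$ are each described by finitely many non-strict polynomial inequalities, one of which is a ball constraint.
\end{itemize}

\begin{defn}\label{def:arc}
A \emph{polar arc} in $X$ consists of a fixed time $t\in[0,T]$ and analytic functions $x(s)\in X$ and $a_1(s),\dots,a_L(s)\ge0$ on an open interval such that
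\begin{equation}\label{eq:arc}
x'=\sum_\ell a_\ell N_\ell(t,x),\qquad \sum_\ell a_\ell=1,\qquad a_\ell D_\ell(t,x)=0\quad\forall\ell.
\end{equation}
The function $x(s)$ is allowed to be constant.
\end{defn}

\begin{itemize}
\item[A2:] There is no polar arc in $X$.
\end{itemize}

\begin{rmk}
Assumption A2 is automatic when $Z=\emptyset$, which is the setting of \cite{MS}. A simple sufficient condition is obtained by differentiating $D_i(t,x(s))=0$. Assumption A2 holds if, at each pole, the matrix $(N_j\cdot\nabla_xD_i)$ indexed by the vanishing denominators has no zero principal minor.
\end{rmk}

\subsection{Completed Dynamics}

Let $\Delta$ be the probability simplex with coordinates $a=(a_0,\dots,a_L)$. For $z\in K$ define
\begin{align*}
A(z)&=\{a\in\Delta:\ a_\ell D_\ell(z)=a_0\text{ for }\ell=1,\dots,L\},\\
G(z,a)&=\Big(a_0,\ a_0f_0(z)+\sum_\ell a_\ell N_\ell(z)\Big),\qquad F(z)=G(z,A(z)).
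\end{align*}
The map $F$ is admissible on $K$. For $a\in A(z)$ there are two cases:
\begin{equation}\label{eq:cases}
\begin{aligned}
z\in Z:&\quad a_0=0;\\
z\notin Z:&\quad a_0>0,\quad\text{all }D_\ell(z)>0,\quad G(z,a)=a_0\,(1,f(z)).
\end{aligned}
\end{equation}
Indeed, $a_0=0$ at a point outside $Z$ would force $a=0$. An $F$-solution therefore follows \eqref{eq:dyn} with a slowed clock outside $Z$, and moves with a stopped clock on $Z$. This is analogous to graph completion in impulsive control \cite{BR}. Let $\bar P$ be the supremum of $p$ along $F$-solutions starting in $\{0\}\times X_0$.

\begin{thm}\label{thm:value}
The inequality $\bar P\le p^*$ always holds. If the durations of $F$-solutions are bounded, then $\bar P=p^*=d^*$. In that case, for every $\gamma>\bar P$ there are polynomials $v,q_\ell$ that satisfy all of \eqref{eq:func} strictly.
\end{thm}
\begin{proof}
Let $z:[0,S]\to K$ be a solution starting in $\{0\}\times X_0$. Filippov's selection lemma gives a measurable $a(s)\in A(z(s))$ with $z'=G(z,a)$. Let $\mu$ and $\nu_\ell$ be the images under $z$ of $a_0\,ds$ and $a_\ell\,ds$, and put $\mu_0=\delta_{x(0)}$, $\mu_p=\delta_{z(S)}$. These measures are feasible by the chain rule and the definition of $A$. Hence $\bar P\le p^*$.

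Now suppose that durations are bounded, fix $\gamma>\bar P$, and let $v$ be the polynomial from Lemma \ref{lem:lyap}. At a point $z\in K$ put $b_0=\Lie_{f_0}v(z)$ and $b_\ell=N_\ell\cdot\nabla_xv(z)$. Then
\[
\max_{a\in\Delta}\ \inf_{q\in\R^L}\Big[a\cdot b+\sum_\ell q_\ell\,(a_0-a_\ell D_\ell(z))\Big]=\max_{a\in A(z)}\nabla v(z)\cdot G(z,a)<0,
\]
where a maximum over the empty set is $-\infty$. The minimax theorem applies because $\Delta$ is compact. It provides a $q$ for which the bracket is negative at every vertex of $\Delta$:
\[
b_0+\sum_\ell q_\ell<0,\qquad b_\ell-D_\ell(z)q_\ell<0\quad\forall\ell.
\]
These conditions are open in $(z,q)$ and convex in $q$. By Lemma \ref{lem:select} they are satisfied on $K$ by polynomials $q_\ell$. Thus $d^*\le\bar P$, and \eqref{eq:sound} closes the chain of inequalities.
\end{proof}

\subsection{Absence of a Relaxation Gap}

An $F$-solution might meet $Z$ in a Cantor set of positive measure without containing any arc of $Z$. The next lemma shows that excluding analytic arcs excludes this behavior as well. Its proof is a semialgebraic form of the reduction procedure for differential-algebraic equations \cite{RR}.

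\begin{lem}\label{lem:descent}
Assumption A2 holds if and only if $\{s:z(s)\in Z\}$ is a null set for every $F$-solution $z$. For data with rational coefficients, A2 is decidable.
\end{lem}
\begin{proof}
A compact piece of a polar arc is an $F$-solution contained in $Z$, which proves one direction.

For the other, let $Y\subseteq Z$ be nonempty and semialgebraic. Partition $Y$ into finitely many semialgebraic analytic manifolds $W$, and define the semialgebraic sets
\[
W'=\{z\in W:\ F(z)\cap T_zW\neq\emptyset\},\qquad Y'=\bigcup_WW'.
\]
Suppose that $\dim W'=\dim W$ for some $W$. Then $W'$ has interior in $W$. On a nonempty open subset of $W$ there is an analytic selection $a(z)\in A(z)$ with $G(z,a(z))\in T_zW$. An integral curve of this tangent field is analytic and has $a_0=0$ by \eqref{eq:cases}, so it is a polar arc.

Otherwise $\dim Y'<\dim Y$. For any solution $z$, all but countably many points of $z^{-1}(W)$ are accumulation points of that set. At such a point the derivative of $z$, if it exists, is tangent to $W$. Consequently $z(s)\in Y'$ for almost every $s$ with $z(s)\in Y$.

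Start from $Y=Z$ and repeatedly replace $Y$ by $Y'$. Within $n+2$ steps we either find a polar arc or reach the empty set. In the second case every solution meets $Z$ in a null set. Each step is computable, so the procedure decides A2.
\end{proof}

\begin{thm}\label{thm:gap}
Under A1--A2, the durations of $F$-solutions are bounded and
\[
P^*=\bar P=p^*=d^*.
\]
The peak is attained by a trajectory, and the feasible measures of Problem \ref{prob:meas} have uniformly bounded masses.
\end{thm}
\begin{proof}
The coordinate $t$ is nondecreasing along solutions and stays in $[0,T]$. A solution of integer duration $j$ therefore has a piece of duration $1$ on which $t$ grows by at most $T/j$. If durations were unbounded, (C) would give a solution of duration $1$ with $t$ constant. By \eqref{eq:cases} it would lie in $Z$ almost everywhere, contrary to Lemma \ref{lem:descent}. Hence Theorem \ref{thm:value} applies.

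By (C), the value $\bar P$ is attained at the endpoint of a solution $(t(s),x(s))$. Lemma \ref{lem:descent} and \eqref{eq:cases} show that almost everywhere $t'>0$, all $D_\ell>0$, and $x'=t'f$. A Lipschitz function with almost everywhere positive derivative has an absolutely continuous inverse, and it maps null sets to null sets. So $x\circ t^{-1}$ is a trajectory, and $\bar P\le P^*\le d^*=\bar P$.

Finally, a strictly feasible point of \eqref{eq:func} has $\theta_0,\dots,\theta_L\ge c$ on $K$ for some $c>0$. The test function $1$ shows that $\mu_p$ is a probability measure. Inequality \eqref{eq:weak} then bounds the total mass of $\mu,\nu_1,\dots,\nu_L$ by $(\gamma-\min_Xp)/c$.
\end{proof}

Assumption A2 is necessary if these conclusions are to persist under further state constraints.

\begin{prop}
Suppose that $N_\ell,D_\ell$ are time-independent and A2 fails. Then either the masses in Problem \ref{prob:meas} are unbounded, or $P^*<p^*$ for some cost, initial set and state set $X'\subseteq X$ satisfying A1.
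\end{prop}
\begin{proof}
Take a polar arc defined near $s=0$. If it is constant, the measures $c\,a_\ell(0)\delta_{(0,x(0))}$ can be added to the $\nu_\ell$ for any $c>0$ without losing feasibility. Otherwise choose $X'=X\cap\{\prod_\ell D_\ell=0\}$, $X_0=\{x(0)\}$ and $p=|x-x(0)|^2$. All trajectories have $t^*=0$, so $P^*=0<\bar P\le p^*$.
\end{proof}

\subsection{Generic Systems}

Let $\mathcal D$ be a finite-dimensional affine space of time-independent tuples $(N_\ell,D_\ell)_{\ell=1}^L$ that is closed under adding polynomials of degree at most one to any entry. One example is the space of all tuples with prescribed positive degree bounds. Another is the space of all affine perturbations of one given tuple.

\begin{thm}\label{thm:generic}
The tuples in $\mathcal D$ that have a polar arc in $\R^n$ lie in a proper algebraic subset of $\mathcal D$.
\end{thm}

The proof is a dimension count on jets, as in Thom transversality. A count on jets of a fixed high order would need perturbations of high degree. We avoid this by matching the order of the jet to the dimension of the affine hull of the arc.

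\begin{proof}
Given a polar arc, let $I=\{\ell:a_\ell\not\equiv0\}$ and $m=|I|\ge1$. By analyticity, $D_\ell(x(s))\equiv0$ for $\ell\in I$. Let $h\in\{0,\dots,n\}$ be the dimension of the affine hull of the arc. Linearly independent analytic functions have a Wronskian that is not identically zero. After shifting $s$, the vectors $x'(0),\dots,x^{(h)}(0)$ are therefore independent, and $x^{(h+1)}(0)$ lies in their span.

Fix $I$ and $h$. Let $\mathcal J$ be the set of pairs formed by an $(h+1)$-jet of a curve $x$ with these two properties and an $h$-jet of functions $(a_\ell)_{\ell\in I}$ with sum $1$. This set is semialgebraic, and
\[
\dim\mathcal J=n(h+1)+h+(m-1)(h+1)=(n+m)(h+1)-1.
\]
Let $\mathcal I\subseteq\mathcal J\times\mathcal D$ be the set on which the $h$-jets at $s=0$ of
\begin{equation}\label{eq:jets}
D_\ell(x(s))\quad(\ell\in I)\qquad\text{and}\qquad x'(s)-\sum_{\ell\in I}a_\ell(s)N_\ell(x(s))
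\end{equation}
vanish. For a fixed element of $\mathcal J$, these are $(n+m)(h+1)$ affine equations on $\mathcal D$.

We claim that their linear parts are independent. Since $x'(0),\dots,x^{(h)}(0)$ are independent, the $h$-jet of $\lambda(x(s))$ takes every value as $\lambda$ ranges over affine functions. Adding affine functions to the $D_\ell$ thus changes the first $m$ jets in \eqref{eq:jets} arbitrarily and leaves the last one unchanged. Some $j\in I$ has $a_j(0)\ne0$, and multiplication by $a_j$ is invertible on $h$-jets. Adding an affine field to $N_j$ thus changes the last jet arbitrarily and leaves the others unchanged. This proves the claim.

It follows that
\[
\dim\mathcal I\le\dim\mathcal J+\dim\mathcal D-(n+m)(h+1)=\dim\mathcal D-1.
\]
Every tuple with a polar arc lies in the projection of $\mathcal I$ for one of finitely many pairs $(I,h)$. The union of the Zariski closures of these projections is the required algebraic set.
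\end{proof}

Generic systems do have trajectories that reach the poles. This happens near every interior point of $K$ at which exactly one $D_\ell$ vanishes, the others are positive, and $N_\ell\cdot\nabla_xD_\ell<0$.

\section{Finite-Dimensional Truncation}\label{sec:sos}

\subsection{Sum of Squares Background}

For a set $Y=\{g_1\ge0,\dots,g_m\ge0\}$, let $\Sigma[Y]$ be the cone of polynomials $\sigma_0+\sum_jg_j\sigma_j$ with all $\sigma_j$ SOS. The set $K$ is described by $t(T-t)\ge0$ and the inequalities of $X$. Under A1, Putinar's theorem \cite{Put} states that every polynomial that is strictly positive on $K$ lies in $\Sigma[K]$, and likewise for $X_0$. Its matrix version \cite{SH} states that a symmetric polynomial matrix that is positive definite on $K$ equals $B_0^\top B_0+\sum_jg_jB_j^\top B_j$ for polynomial matrices $B_j$.

\subsection{SOS Program}

\begin{prob}[\cite{MS}]\label{prob:sos}
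Find $d_k=\inf\gamma$ over polynomials $v,q_\ell$ of degree at most $2k$ such that
\[
\gamma-v(0,\cdot)\in\Sigma[X_0],\qquad v-p,\ \theta_0,\ \theta_1,\dots,\theta_L\in\Sigma[K].
\]
The SOS multipliers have degree at most $2k$ plus fixed offsets determined by the degrees of the data.
\end{prob}
The choice of offsets has no effect on our results. Every Gram matrix involves only the $n+1$ variables $(t,x)$.

\begin{thm}\label{thm:sos}
Under A1--A2, $d_k$ decreases to $P^*$. In particular, for every tuple outside the algebraic set of Theorem \ref{thm:generic}, $d_k$ decreases to $P^*$ for all polynomial $f_0(t,x)$, all $T$, and all $X,X_0,p$ satisfying A1.
\end{thm}
\begin{proof}
The sequence is nonincreasing, and $d_k\ge d^*\ge P^*$. For $\gamma>P^*$, Theorems \ref{thm:value} and \ref{thm:gap} provide polynomials that satisfy \eqref{eq:func} strictly. Putinar's theorem makes them feasible for Problem \ref{prob:sos} once $k$ is large.
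\end{proof}

\subsection{Computational Complexity}

One might hope to remove A2 by designing a better hierarchy. The next theorem rules this out. In this subsection, $T$ and all coefficients are rational numbers.

\begin{thm}\label{thm:noalg}
No algorithm takes an arbitrary instance of Problem \ref{prob:peak} satisfying A1 and outputs a sequence of rational upper bounds converging to $P^*$. This remains true for time-independent systems with $L=1$ in which $X$ is a box and every solution from a pole-free point of $X_0$ stays in $X$ and away from the poles.
\end{thm}

For polynomial optimal control under regularity assumptions, SOS hierarchies converge at a rate $O(1/\log\log k)$ \cite{KHJ}, and in fact at a polynomial rate \cite{STL}. Nothing of this kind can be added to Theorem \ref{thm:sos}.

\begin{thm}\label{thm:norate}
There is a time-independent instance satisfying A1--A2, with dynamics $\dot x_j=1/D_j(x)$, a linear cost and a single pole in $X$, for which $P^*=\lim_kd_k$ is an uncomputable real number. For this instance, $d_k-P^*$ is not $O(\epsilon_k)$ for any computable sequence $\epsilon_k\to0$.
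\end{thm}

Both theorems are proven in Appendix \ref{app:comp}. They use Hilbert's tenth problem \cite{Mat} and Richardson's method of detecting integers with trigonometric functions \cite{Rich}. A related undecidability result, for Lyapunov stability of polynomial systems, is given in \cite{Korda}.

\section{Examples}\label{sec:ex}

\subsection{Four-State System with a Triple Pole}

The experiments in \cite{MS} compare Problem \ref{prob:sos} with two alternatives for certifying $\Lie_fv\le0$. The \emph{cleared} program requires $-(\prod_\ell D_\ell)\Lie_fv\in\Sigma[K]$. The \emph{lifted} program requires $-\Lie_{f_0}v-\sum_\ell u_\ell N_\ell\cdot\nabla_xv\in\Sigma[\Omega]$, where $\Omega\subset K\times\R^L$ is defined by the equations $u_\ell D_\ell=1$. Both keep the constraints on $\gamma-v(0,\cdot)$ and $v-p$. The sum-of-rational bounds were observed there to be more accurate. In the presence of poles, such an advantage can be proven.

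Consider the state $x=(y_1,y_2,y_3,w)$ with dynamics
\begin{equation}\label{eq:sep}
\dot y_1=\dot y_2=\dot y_3=-\frac1{y_1}-\frac1{y_2}-\frac{2-w}{y_3},\qquad \dot w=\frac1{y_1}-\frac1{y_2}.
\end{equation}
Here $D_\ell=y_\ell$, $N_1=(-1,-1,-1,1)$, $N_2=(-1,-1,-1,-1)$ and $N_3=(w-2)(1,1,1,0)$. The box $X=[0,1]^3\times[-1,1]$ is described by the polynomials $y_\ell$, $1-y_\ell$, $1-w^2$ and $5-|x|^2$. Take $X_0=\{(1,1,1,0)\}$, $T=1$ and $p=w$.

\begin{thm}\label{thm:sep}
For \eqref{eq:sep}, $d_k$ decreases to $P^*=0$. The cleared and lifted programs have value $1=\max_Xp$ at every degree $k\ge1$.
\end{thm}
\begin{proof}
The trajectory is $y_1=y_2=y_3=\sqrt{1-8t}$, $w=0$. It ends at $t=1/8$ because each $y_\ell$ is strictly decreasing, so $P^*=0$. Along a polar arc in $X$, some $y_\ell$ would vanish identically while $y_\ell'\le-1$. Thus A2 holds and Theorem \ref{thm:sos} applies.

Let $v$ be feasible for one of the other two programs, and put $b_\ell=-N_\ell\cdot\nabla_xv$. We show that $b_1=b_2=b_3=0$ on $\{y=0\}$. Below, $g$ ranges over $1$ and the polynomials describing $K$.

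\emph{Cleared program.} The certificate is
\[
c:=-y_1y_2y_3\,\partial_tv+b_1y_2y_3+b_2y_1y_3+b_3y_1y_2=\sum_gg\sigma_g.
\]
Fix $t\in(0,1)$ and $w\in(-1,1)$, and expand at $y=0$. Each $g$ other than $y_1,y_2,y_3$ is positive there. Since $c=0$, the corresponding terms $g\sigma_g$ vanish, and so have zero gradient and positive semidefinite Hessian. Since $\nabla_yc=0$, the three remaining multipliers also vanish at $y=0$, and their terms are $O(|y|^3)$. The Hessian of $c$ in $y$ is therefore positive semidefinite. Its diagonal is zero, so its off-diagonal entries $b_\ell$ are zero.

\emph{Lifted program.} Substituting $u_\ell=1/y_\ell$ gives
\[
-\partial_tv+\sum_\ell b_\ell/y_\ell=\sum_gg\sigma_g,
\]
where each $\sigma_g$ is a sum of squares of Laurent polynomials in $y$. Expand in powers of $y_1$. The lowest coefficient of each nonzero term $g\sigma_g$ is nonnegative on the relative interior of the facet $K\cap\{y_1=0\}$. Lowest coefficients therefore cannot cancel, and all terms have order at least $-1$. Only the term with $g=y_1$ has odd order. Hence $b_1|_{y_1=0}$ is zero or is the lowest coefficient of $\sigma_{y_1}$, which is a sum of squares. So $b_1\ge0$ on the whole hyperplane $\{y_1=0\}$, including its part outside $K$. The same holds for $b_2$ and $b_3$. The identity $(w-2)(b_1+b_2)+2b_3=0$ now forces all $b_\ell$ to vanish when $y=0$ and $w>2$.

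In both cases the polynomials $b_\ell$ vanish on an open subset of $\{y=0\}$, and thus on all of it. There $2\partial_wv=b_2-b_1=0$. Since $v$ is nonincreasing along the trajectory,
\[
\gamma\ge v(\tfrac18,0,0,0,0)=v(\tfrac18,0,0,0,1)\ge1.
\]
The value $1$ is attained by $v=1$, because $2(1-w)=(1-w)^2+(1-w^2)$.
\end{proof}

Theorem \ref{thm:sep} concerns the Putinar-type cones used in \cite{MS}. It makes no claim about cones that contain products of the constraint polynomials.

\subsection{Logarithmic Gas}

The second example consists of $M$ particles $x_i\in\R^d$ with dynamics
\begin{equation}\label{eq:gas}
\dot x_i=f_{0,i}(t,x)+\sum_{j\ne i}\kappa_{ij}\frac{x_i-x_j}{|x_i-x_j|^2},\qquad\kappa_{ij}=\kappa_{ji}\in\R.
\end{equation}
Each pair $e=\{i<j\}$ contributes one rational term. With $r_e=x_i-x_j$ and $\nabla_e=\nabla_{x_i}-\nabla_{x_j}$, this term has $D_e=|r_e|^2$ and $N_e\cdot\nabla_x=\kappa_e\,r_e\cdot\nabla_e$. The numerator vanishes at a collision, so every collision configuration in $X$ is a constant polar arc. The hierarchy nevertheless converges under the following assumption.
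\begin{itemize}
\item[A3:] The set $X_0$ contains no collision, and $\kappa_J:=\sum_{e\subseteq J}\kappa_e\ne0$ for every set $J$ of at least two particles.
\end{itemize}
This condition on the couplings covers purely attractive, purely repulsive, and generic mixed interactions. It does not prevent collisions. If $f_0=0$, the moment of inertia about the centroid has derivative $2\sum_e\kappa_e$, so every solution collides in finite time when this sum is negative.

\begin{thm}\label{thm:gas}
For \eqref{eq:gas} under A1 and A3, $d_k$ decreases to $P^*$. Moreover, $P^*$ equals the supremum $P_{\rm free}$ of $p$ along collision-free trajectories.
\end{thm}

The proof embeds the system in coordinates whose velocities are bounded. The cancellation behind this is Schochet's symmetrization \cite{Scho}, and the use of cluster inertias is classical in vortex dynamics (see \cite{BOS}).

\begin{proof}
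\emph{Step 1: Coordinates.} For each nonempty set $J$ of particles define
\[
\Theta_J=\prod_{i\in J,\ j\notin J}|x_i-x_j|^2,\qquad c_J=\frac1{|J|}\sum_{i\in J}x_i,\qquad I_J=\sum_{i\in J}|x_i-c_J|^2.
\]
Let $\psi=(\psi_\alpha)$ list the entries of all $\Theta_J$, $\Theta_Jc_J$ and $\Theta_JI_J$. A \emph{cluster} is a maximal set of coincident particles. The clusters are the minimal sets with $\Theta_J\ne0$, and their positions are the $c_J$. Hence $\psi$ is injective.

For a pair $e$, each $\psi_\alpha$ is either symmetric in the two particles or divisible by $|r_e|^2$. In both cases $\nabla_e\psi_\alpha$ vanishes on $\{r_e=0\}$, so $\nabla_e\psi_\alpha=B_{e\alpha}r_e$ for a polynomial matrix $B_{e\alpha}$. On $\{r_e=0\}$ we have $B_{e\alpha}=\frac12\nabla_e^2\psi_\alpha$. If $H_{e\alpha}$ is the symmetric part of $\kappa_eB_{e\alpha}$, then $N_e\cdot\nabla_x\psi_\alpha=r_e^\top H_{e\alpha}r_e$. Define
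\[
\mathcal A_e(x)=\{A\succeq0:\ \tr A=1,\ |r_e|^2A=r_er_e^\top\}.
\]
Let $\hat F(t,\psi(x))$ be the set of vectors $(1,\xi)$ with
\[
\xi_\alpha=f_0\cdot\nabla_x\psi_\alpha+\sum_e\tr(H_{e\alpha}A_e),\qquad A_e\in\mathcal A_e(x).
\]
The map $\hat F$ is admissible on $[0,T]\times\psi(X)$, and its solutions have duration at most $T$. Away from collisions, $\xi_\alpha=\Lie_f\psi_\alpha$.

\emph{Step 2: Solutions.} A solution starting in $\{0\}\times\psi(X_0)$ has the form $(t,\psi(x(t)))$, with $x$ continuous on some $[0,t^*]$. Suppose that $J$ is a cluster with $|J|\ge2$ at a time $t_1\in(0,t^*)$, and consider $\psi_\alpha=\Theta_JI_J$.

At $x(t_1)$, the gradient of $\psi_\alpha$ is zero and its Hessian is $\Theta_J\nabla^2I_J$. The drift and the non-colliding pairs therefore contribute nothing to $\xi_\alpha$. A colliding pair outside $J$ has $H_{e\alpha}=0$. A pair inside $J$ has $\nabla_eI_J=2r_e$, so $H_{e\alpha}=2\kappa_e\Theta_J\,\mathrm{Id}$. Thus $\xi_\alpha=2\Theta_J\kappa_J\ne0$ for every element of $\hat F$ at this point. Since the graph of $\hat F$ is compact, $\psi_\alpha(x(t))$ is strictly monotone near $t_1$. This is impossible, because that function is nonnegative and vanishes at $t_1$.

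The curve is therefore collision-free on $[0,t^*)$. The quotient rule applied to $x_i=(\Theta_{\{i\}}c_{\{i\}})/\Theta_{\{i\}}$ shows that it solves \eqref{eq:gas} there. By continuity, $p(x(t^*))\le P_{\rm free}$.

\emph{Step 3: Certificates.} Fix $\gamma>P_{\rm free}$, apply Lemma \ref{lem:lyap} to $\hat F$ and $p\circ\psi^{-1}$, and put $v(t,x)=V(t,\psi(x))$. Then $v(0,\cdot)<\gamma$ on $X_0$ and $v>p$ on $K$. The polynomial matrices $H_e=\sum_\alpha(\partial_\alpha V)(t,\psi)H_{e\alpha}$ satisfy $N_e\cdot\nabla_xv=r_e^\top H_er_e$ and
\[
\Lie_{f_0}v+\sum_e\max_{A\in\mathcal A_e(x)}\tr(H_eA)<0\quad\text{on }K.
\]
At a given point, choose each $q_e$ slightly above the corresponding maximum. Then, for suitable $\lambda_e$,
\begin{equation}\label{eq:finsler}
\Lie_{f_0}v+\sum_eq_e<0,\qquad q_e\mathrm{Id}-H_e+\lambda_e\big(|r_e|^2\mathrm{Id}-r_er_e^\top\big)\succ0.
\end{equation}
Indeed, if $r_e=0$ then $q_e$ exceeds the largest eigenvalue of $H_e$. If $r_e\neq0$, then $q_e\mathrm{Id}-H_e$ is positive in the direction $r_e$, and a large $\lambda_e$ works by a Schur complement.

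By Lemma \ref{lem:select}, \eqref{eq:finsler} holds on $K$ with polynomial $q_e,\lambda_e$. Apply the matrix version of Putinar's theorem, and multiply the representation by $r_e^\top$ on the left and $r_e$ on the right. The $\lambda_e$ term cancels, leaving $D_eq_e-N_e\cdot\nabla_xv\in\Sigma[K]$. The other constraints are strict, so Putinar's theorem covers them. Hence $\lim_kd_k\le P_{\rm free}\le P^*\le\lim_kd_k$.
\end{proof}

\section{Conclusion}\label{sec:conc}

The sum-of-rational hierarchy remains exact when trajectories reach the poles, provided that the numerators generate no motion inside the pole set. This condition is decidable and is generic for time-independent rational terms. Some condition is needed by every algorithm, and the convergence has no computable rate in general.

Several questions remain open. Theorem \ref{thm:generic} does not extend to time-dependent terms, since a transversal common zero of scalar $N(t,x)$ and $D(t,x)$ is a constant polar arc that survives perturbation. We do not know whether the hierarchy is still generically exact in that case. Other directions are gases with $\kappa_J=0$, point vortices, and trajectories that cross from one sign pattern of the denominators to another.

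\appendix

\section{Construction of Auxiliary Functions}\label{app:lyap}

This appendix proves Lemma \ref{lem:lyap}. Extend $p$ continuously to $\R^M$. Fix $\eta>0$ with $\bar P+4\eta<\gamma$, and fix $S$ larger than every duration. On the closed $\delta$-neighborhood $Y_\delta$ of $Y$ define
\[
F_\delta(z)=\operatorname{conv}\bigcup\{F(\bar z):\ \bar z\in Y,\ |\bar z-z|\le\delta\}.
\]
These maps are admissible. Their graphs decrease to that of $F$ as $\delta\downarrow0$, because $F$ has a compact graph and convex values. By (C) and uniform continuity, there is a $\delta>0$ such that:
\begin{itemize}
\item all $F_\delta$-solutions have duration less than $S$;
\item $p\le\bar P+\eta$ along all $F_\delta$-solutions that start within distance $\delta$ of $Y_0$;
\item $|p(z+y)-p(z)|\le\eta$ whenever $z\in Y$ and $|y|\le\delta$.
\end{itemize}

For $z\in Y_\delta$, let $W(z)$ be the maximum of $p(\zeta(s))+\eta s/S$ over all $s\geq 0$ and all $F_\delta$-solutions $\zeta$ of duration $s$ starting at $z$. The function $W$ is bounded, and it is upper semicontinuous by (C). It satisfies $W\ge p$, and $W\le\bar P+2\eta$ within distance $\delta$ of $Y_0$.

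Take $z\in Y$, $\xi\in F(z)$, $|y|\le\delta/2$, and $h>0$ with $h|\xi|\le\delta/2$. The segment $s\mapsto z+y+s\xi$, $s\in[0,h]$, stays within $\delta$ of $z$ and is therefore an $F_\delta$-solution. Concatenation gives
\[
W(z+y)\ge W(z+y+h\xi)+\eta h/S.
\]
Extend $W$ by zero, and set $U(z)=\int W(z+y)\rho(y)\,dy$ for a smooth probability density $\rho$ supported in $\{|y|\le\delta/2\}$. Averaging the last inequality and letting $h\to0$ yields $\nabla U(z)\cdot\xi\le-\eta/S$. In addition, $U\ge p-\eta$ on $Y$ and $U\le\bar P+2\eta$ on $Y_0$. Every polynomial that is sufficiently $C^1$-close to $U+2\eta$ on a ball containing $Y$ has the required properties. \qed

\section{Proofs of Uncomputability}\label{app:comp}

We use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}: every recursively enumerable set of integer tuples is a projection of the set of integer zeros of a polynomial with integer coefficients. In particular, the polynomials without an integer zero cannot be enumerated. Complex states below stand for pairs of real states. We also use the bound $|e^{\iu\phi}-1|\ge\frac2\pi\operatorname{dist}(\phi,2\pi\Z)$.

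\subsection{Proof of Theorem \ref{thm:noalg}}

Let $H\in\Z[u_1,\dots,u_m]$ have degree $r\ge1$, and put $\tilde H(\omega,\epsilon)=\epsilon^rH(\omega/\epsilon)$. Compute an integer Lipschitz constant $\Lambda$ of $\tilde H$ with respect to $\omega$, in the maximum norm, on $[-2,2]^m\times[0,1]$. Set $C=(1+\Lambda)^2$.

The states are $\epsilon,w\in[0,1]$, $\omega\in[-1,1]^m$, and $\zeta_0,\dots,\zeta_m\in[-1,1]^2\subset\C$. With
\[
E=\tilde H(\omega,\epsilon)^2+|\zeta_0+1|^2+\sum_{j=1}^m|\zeta_j-1|^2,
\]
the dynamics are
\[
\dot\epsilon=0,\quad\dot\omega=0,\quad\dot\zeta_0=\iu\zeta_0,\quad\dot\zeta_j=\frac{2\iu\omega_j\zeta_j}{\epsilon},\quad\dot w=\frac{\epsilon^{2r}(1-w)-CEw}{\epsilon^{3r+2}}.
\]
They can be written with the single denominator $\epsilon^{3r+2}$. Initially $w=0$ and $\zeta_0=\dots=\zeta_m=1$, while $\epsilon$ and $\omega$ are free. Take $T=4$ and $p=w$. Solutions with $\epsilon>0$ stay in the box, and initial points with $\epsilon=0$ contribute only the value $0$.

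Suppose that $H$ has no integer zero. Fix $\epsilon>0$ and $t\in[0,4]$, and put $\eta=\sqrt E$. Then $|t-\pi|\le\pi\eta/2$, and there are integers $u_j$ with $|2t\omega_j/\epsilon-2\pi u_j|\le\pi\eta/2$. Together these give $|\omega_j-\epsilon u_j|\le\eta$. If $\eta\le1$, then
\[
\epsilon^r\le\epsilon^r|H(u)|=|\tilde H(\epsilon u,\epsilon)|\le(1+\Lambda)\eta.
\]
The inequality $\epsilon^r\le(1+\Lambda)\eta$ is also true when $\eta>1$. Thus $CE\ge\epsilon^{2r}$ at all times, so $\dot w\le\epsilon^{-r-2}(1-2w)$ and $P^*\le1/2$.

Suppose instead that $H(u)=0$ for some $u\in\Z^m$. For small $\epsilon>0$ choose $\omega=\epsilon u$. Then $CE\le c\,(t-\pi)^2$, with $c$ independent of $\epsilon$. On $[\pi-\epsilon^{r+1},\pi]$ we obtain $\dot w\ge\epsilon^{-r-2}(1-c\epsilon^2-w)$, and therefore
\[
w(\pi)\ge(1-c\epsilon^2)(1-e^{-1/\epsilon}).
\]
Letting $\epsilon\to0$ gives $P^*=1$.

A convergent sequence of upper bounds would fall below $1$ exactly when $H$ has no integer zero. An algorithm producing such sequences would enumerate those polynomials, which is impossible. \qed

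\subsection{Proof of Theorem \ref{thm:norate}}

The construction makes a trajectory pass infinitely many tests as it leaves the pole.

\emph{Step 1: An uncomputable threshold.} Let $\mathcal H\subset\{1,2,\dots\}$ be recursively enumerable and undecidable. The number $\beta^*=1-\sum_{j\in\mathcal H}4^{-j}$ is uncomputable. The integer pairs $(u_1,u_2)$ with $u_2\ge1$ and $u_1/u_2>\beta^*$ are recursively enumerable. They are therefore the projections of the integer zeros of some $H\in\Z[u_1,\dots,u_m]$. Define
\[
E=H(u)^2+\sum_{j=1}^m|\zeta_j-1|^2,\qquad Q(\beta,u,\zeta)=1+u_1-\beta u_2+C(1+|u|^2)^{2\deg H+1}E.
\]
We claim that for a large integer $C$ and all $\beta\in[0,1]$,
\begin{equation}\label{eq:Q}
\beta\le\beta^*\iff Q\big(\beta,u,(e^{2\pi\iu u_j})_j\big)\ge0\quad\forall u\in\R^m.
\end{equation}

If $\beta>\beta^*$, choose a fraction $u_1/u_2\in(\beta^*,\beta)$ and scale its terms until $\beta u_2-u_1>1$. Completing this pair to an integer zero of $H$ gives $Q<0$.

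If $\beta\le\beta^*$, let $\hat u$ be an integer vector nearest to $u$. When $H(\hat u)=0$ we have $\hat u_1>\beta\hat u_2$, so $1+u_1-\beta u_2\ge0$. When $H(\hat u)\neq0$, the bounds $|H(u)|\le\sqrt E$ and $|u-\hat u|\le\sqrt E$ give
\[
1\le|H(\hat u)|\le c\,(1+|u|^2)^{\deg H}\sqrt E,
\]
where $c$ depends only on $H$. For $C\ge c^2$, the last term of $Q$ is then at least $1+|u|^2\ge|u_1|+|u_2|$. This proves \eqref{eq:Q}.

\emph{Step 2: A curve that performs all tests.} Use an independent variable $r\in(0,1]$ and the state $y=(\beta,\varpi,\xi,\zeta)\in\R^2\times\C^m\times\C^m$. Write $u_j=\operatorname{Re}\xi_j/r$, and consider
\begin{equation}\label{eq:search}
\beta'=\varpi'=0,\qquad\xi_j'=\frac{\iu\xi_j}{r^{2j}},\qquad\zeta_j'=-\iu\varpi\Big(\frac{\operatorname{Re}\xi_j}{r^2}+\frac{\operatorname{Im}\xi_j}{r^{2j+1}}\Big)\zeta_j,
\end{equation}
subject to
\begin{equation}\label{eq:cons}
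\begin{gathered}
\beta\in[0,1],\qquad\varpi\in[6,7],\qquad|\xi_j|^2=|\zeta_j|^2=1,\\
|\zeta_j-1|^2\le49u_j^2,\qquad|\zeta_j-1|^2\le49(u_j-1)^2,\qquad Q(\beta,u,\zeta)\ge0.
\end{gathered}
\end{equation}
The last equation of \eqref{eq:search} reads $\zeta_j'=\iu\varpi u_j'\zeta_j$, so $\zeta_j=c_je^{\iu\varpi u_j}$ with constants $c_j$. The choice $\beta=\beta^*$, $\varpi=2\pi$, $|\xi_j|=1$, $c_j=1$ gives a solution on $(0,1]$ that satisfies \eqref{eq:cons}.

Conversely, consider a solution that satisfies \eqref{eq:cons} on some interval $(0,\bar r]$. We show that $u(r)$ is dense in $\R^m$. Fix $\bar u\in\R^m$ and a small $\rho>0$. On $[\rho,2\rho]$, the point $\xi_j$ turns around the unit circle with speed between $(2\rho)^{-2j}$ and $\rho^{-2j}$. We can therefore choose $\rho=r_0\le r_1\le\dots\le r_m\le2\rho$ with
\[
r_j-r_{j-1}\le2\pi(2\rho)^{2j},\qquad\operatorname{Re}\xi_j(r_j)=\rho\bar u_j.
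\]
Then $r_m-r_j=O(\rho^{2j+2})$, so $\xi_j(r_m)-\xi_j(r_j)=O(\rho^2)$ and $u(r_m)=\bar u+O(\rho)$. Letting $\rho\to0$ proves density.

By continuity, the second line of \eqref{eq:cons} holds for all $u\in\R^m$, with $\zeta_j=c_je^{\iu\varpi u_j}$. Taking $u_j=0$ gives $c_j=1$, and taking $u_j=1$ then gives $\varpi=2\pi$. Now \eqref{eq:Q} yields $\beta\le\beta^*$.

\emph{Step 3: A system without polar arcs.} Let $y_1=\beta,y_2,\dots,y_{n-1}$ be the real coordinates of $y$, and let $R=2m+1$. Introduce the coordinates
\[
x_j=Br+r^Ry_j\quad(j<n),\qquad x_n=r.
\]
By \eqref{eq:search}, the derivative of $r^Ry_j$ is a polynomial in $(r,y)$, and so is bounded under \eqref{eq:cons}. For a large integer $B$, equation \eqref{eq:search} becomes $dx_j/dr=G_j(x)/r^S$, where $S\geq0$ is an integer and the $G_j$ are polynomials that are positive wherever $r\in(0,1]$ and \eqref{eq:cons} holds.

Define $X$ by $0\le r\le1$, the bounds $|x_j-Br|\le7r^R$, a redundant ball constraint, and the constraints \eqref{eq:cons}. The latter are written in $x$ and multiplied by a power of $r$ that makes them polynomials divisible by $r$. Then $X\cap\{r=0\}=\{0\}$. Set
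\[
D_n=r\prod_{i<n}G_i,\qquad D_j=r^{S+1}\prod_{i<n,\ i\ne j}G_i\quad(j<n),
\]
and take the dynamics $\dot x_j=1/D_j$ for $j=1,\dots,n$. The only pole in $X$ is the origin. A polar arc would be constant, and would express $0$ as a convex combination of the coordinate vectors. Hence A2 holds.

Choose $X_0=\{0\}$, $p=x_1-Bx_n=r^R\beta$, and an integer $T\ge\max_XD_n$. Along a trajectory with $t^*>0$, the coordinate $r$ is strictly increasing and $dx_j/dr=D_n/D_j=G_j/r^S$. Step 2 gives $p\le\beta^*$. Conversely, the solution with $\beta=\beta^*$ extends to a Lipschitz curve $x(r)$ on $[0,1]$. The time change $t(r)=\int_0^rD_n(x(\rho))\,d\rho$ turns it into a trajectory that ends with $p=\beta^*$. Thus $P^*=\beta^*$, and $d_k\to\beta^*$ by Theorem \ref{thm:sos}.

Quantifier elimination computes each $d_k$ as a real algebraic number or $+\infty$. A bound $d_k-P^*=O(\epsilon_k)$ with computable $\epsilon_k\to0$ would therefore make $\beta^*$ computable. \qed

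\end{document}
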